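# Single-Message Top-K Secure Aggregation with Communication Nearly Linear in K

Claude

*Autonomous unpublished manuscript*

**Abstract.** Top-$K$ sparsification lets each of $N$ users describe a model update by $K$ of its $d$ coordinates. Secure aggregation appears to undo this saving, because pairwise masks cancel only on coordinates that users share. We show that the saving can be kept with one server, one input-dependent message per user, no trusted party, and only a pseudorandom generator over pairwise private channels. The protocol withstands a server that colludes with any constant fraction below one half of the users, and it tolerates dropouts. Including the offline phase, each user communicates $K\kappa^{O(1)}$ bits, where $\kappa$ is the security parameter. The server learns only the sum and the number of users that selected each coordinate. These counts can also be hidden, at a further factor $2^{O(\sqrt{\log N\log\kappa})}$. For collusion below one third and no dropouts, a one-time exchange of seeds replaces the offline phase, and each iteration consists of one message from each user. In contrast, statistically private single-message protocols need $\Omega(\min\{NK,d\})$ bits per user.

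**Index Terms.** Federated learning, secure aggregation, gradient sparsification, garbled circuits, anonymous shuffling.

## I. Introduction

In federated learning, users train a shared model by repeatedly sending local updates to a server [1]. Secure aggregation protects these updates by revealing only their sum [2], [3]. Sparsification shortens them by keeping only $K\ll d$ coordinates, typically those of largest magnitude [4].

The two techniques are hard to combine. The selected coordinates differ between users, so the masks of secure aggregation no longer cancel. The coordinates also depend on the data and must themselves be hidden. Ergün, Sami and Güler [5] posed this problem and proposed SparseSecAgg, which lets the masks dictate a random sparsity pattern. It saves communication, but it excludes top-$K$ selection and reveals more than the sum. Masking a linear sketch avoids both drawbacks. However, the sketch must be large enough for the sum of all $N$ updates, so each user sends about $\min\{NK,d\}$ symbols. This leaves the following question.

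*Can each user send a single message of length roughly $K$, from which a server colluding with many users learns the sum of arbitrary $K$-sparse updates and nothing else?*

We give a positive answer with a protocol called `MixSecAgg`.

The main obstacle comes from having a single message. A colluding user can produce the message for every input it might have had, so the server can rerun the computation many times. This breaks the natural solution of garbling a circuit for sparse addition, since the reruns expose both labels of many internal wires.

We therefore garble a circuit in which such exposure cannot spread: a network of secret two-by-two switches. Once the switches are set, each wire carries a bit of exactly one user, so colluders expose only their own paths. The network acts as an anonymous shuffler of nearly linear size, and small committees of users can garble it piece by piece. We then encode sparse updates as short tokens whose shuffled multiset reveals only the sum.

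Our contributions are as follows.

1. We construct a single-server, single-message protocol for arbitrary $K$-sparse updates. Its total communication per user is nearly linear in $K$ (Theorem 1). To our knowledge, it is the first such protocol that uses only symmetric cryptography and no trusted party.
2. For collusion below one third, we remove all interaction after a one-time setup (Theorem 2). This also gives a non-interactive anonymous shuffler from one-way functions whose message length is independent of $N$ up to logarithmic factors (Corollary 1).
3. We show that the cryptographic assumption is needed. With statistical privacy, every user must upload about as many bits as the entire sum contains (Theorem 3).

The results are asymptotic. The polynomials in $\kappa$ are large, and we make no claim of practical speed.

## II. Related Work

**Sparsified secure aggregation.** In SparseSecAgg [5], each pair of users shares a mask on a given coordinate with probability $\alpha/(N-1)$. A user transmits the coordinates on which it has at least one partner. The privacy parameter of [5] counts the honest contributors to a coordinate. It does not bound what the server can isolate, since an entry whose partners all collude can be unmasked completely. With $\gamma N$ colluders and $N\to\infty$, a transmitted entry has this property with probability
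$$\frac{e^{-\alpha(1-\gamma)}-e^{-\alpha}}{1-e^{-\alpha}},$$
which tends to $\gamma$ as $\alpha\to0$.

Sami and Güler [6] showed that the coordinates themselves leak, and hid them for random-$K$ selection. Tang, Zhu and Tang [7] handle top-$K$ selection with information-theoretic security against worst-case coalitions. They use two input-dependent rounds, and each user secret shares a $d\times d$ permutation matrix offline. They leave the reduction of this cost by short seeds as a future direction. Chen et al. [8] proved that information-theoretically secure frequency estimation costs $\Theta(N\log d)$ bits per user when $d\gg N$. Our converse is a variant of theirs that drops their assumption that an incomplete set of messages reveals nothing.

**Additional trust, interaction or assumptions.** Sparse vectors can be aggregated cheaply by several non-colluding servers [9], [10]. Programmable distributed point functions [11] make one of two servers input-independent, but that server must not collude. Scalable multiparty computation can shuffle with polylogarithmic cost per user, using many input-dependent rounds [12]. Lattice-based shift-hiding functions [13] suggest another route to short uploads, under a public-key assumption.

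**Non-interactive anonymity.** The repeated-evaluation obstacle is that of non-interactive multiparty computation [14]. DC-nets [15] overcome it with symmetric keys, at $\Omega(N)$ bits per user. Non-interactive anonymous routers achieve short messages using a trusted setup together with pairings [16], obfuscation [17], or rate-1 oblivious transfer [18]. The last of these also routes through a sparse network with hidden choices. These routers can tolerate larger coalitions than ours. Our shuffler needs neither a trusted setup nor their assumptions, and it draws a fresh permutation in every iteration.

**Techniques we build on.** We use distributed garbling [19], the swap-or-not shuffle and its analysis [20], pseudorandom replicated secret sharing [21], and split-and-mix summation [22]. Hiding a point on a random curve is due to [23]. Hiding such queries among shuffled decoys appears in work on private information retrieval [22], [24]. The new ingredients are the collusion-robust garbled network, its non-interactive generation, and an encoding of sparse updates that hides multiplicities.

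Section III gives background and Section IV states the problem. Section V describes the protocol, Section VI states the guarantees, and Section VII concludes. Proofs are in the Appendix. We write $[N]=\{1,\dots,N\}$ and take logarithms to base 2. Distance between distributions means total variation distance.

## III. Background

### A. Federated Learning with Sparsification

In each iteration, user $i$ computes an update, selects a set $\mathcal U_i\subseteq[d]$ of $K$ coordinates by any rule, and quantizes the selected entries. The result is a vector $\mathbf x_i\in\{-B,\dots,B\}^d$ supported in $\mathcal U_i$. The server needs the sum of these vectors over the surviving users. The *counts* of a set $\mathcal S$ of users are the numbers $|\{i\in\mathcal S:j\in\mathcal U_i\}|$ for $j\in[d]$.

### B. Cryptographic Tools

We assume $\kappa\ge\log(4NBd)$, that $N\ge2$, and that $N$ and $d$ are polynomially bounded in $\kappa$. *Indistinguishable* means that polynomial-size circuits have negligible advantage. One-way functions imply pseudorandom generators (PRGs) and pseudorandom functions (PRFs) [25], [26]. As in [2], [5], users have pairwise private channels, which can be relayed through the server under pairwise keys.

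We use the BGW protocol [27] in the following form. Let $c$ be odd, and let input providers distribute Shamir shares of degree $(c-1)/2$ to $c$ evaluators. The evaluators can compute a Boolean circuit of size $Z$ for a designated receiver using $Zc^{O(1)}$ bits. The number of rounds is proportional to the multiplicative depth. The view of any honest-but-curious coalition containing fewer than $c/2$ evaluators can be simulated perfectly from its inputs and outputs.

## IV. Problem Formulation

A *single-message protocol* has three phases, as in conventional secure aggregation.

1. **Offline.** The parties exchange messages that do not depend on the inputs. The $N$ users are those who complete this phase.
2. **Upload.** Each user sends one message to the server.
3. **Unmasking.** The server announces which uploads arrived in time. Users answer with messages that depend only on this announcement and their offline state.

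**Threat model.** The server colludes with a set $\mathcal A$ of at most $\gamma N$ users, and all parties follow the protocol. Users outside $\mathcal A$ are honest. A set $\mathcal D$ of at most $\theta N$ users may fail after the offline phase. The uploads of a set $\mathcal S\supseteq[N]\setminus\mathcal D$ arrive in time. The adversary's view includes late uploads.

The inputs and the sets $\mathcal A,\mathcal D,\mathcal S$ are arbitrary, but are fixed independently of the protocol's coins, as in [3]. The server may draw and publish $\kappa^{O(1)}$ public coins.

**Key performance metrics.**

1. *Correctness.* The server outputs $\sum_{i\in\mathcal S}\mathbf x_i$ except with negligible probability.
2. *Full privacy.* Two input profiles give indistinguishable views whenever they agree on $\mathcal A$ and have the same sum over $\mathcal S$.
3. *Privacy up to counts.* The same holds for profiles that also have equal counts over $\mathcal S$. This notion still hides which user selected which coordinate.
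4. *Communication.* We count all bits that a user sends or receives in all three phases.

## V. The MixSecAgg Framework

Each user encodes its update as $R$ tokens of $\beta$ bits. A garbled network shuffles all tokens, and the server decodes the sum from the result.

### A. Committee Selection

The public coins include independent uniform $r_1,\dots,r_c\in\mathbb Z_N$. There are $N$ committees $C_1,\dots,C_N$, each with $c$ seats. Seat $u$ of $C_i$ is held by user $i+r_u \bmod N$. Thus the seats of each committee are filled independently and uniformly, and every user holds exactly $c$ seats. We treat seats as separate parties.

### B. Encoding Updates as Tokens

A *record* consists of an address and a value $y$ in a finite abelian group $\Gamma$. To *split* it, set $\sigma=\lceil\log|\Gamma|\rceil+2\kappa+1$ and draw $y_1,\dots,y_\sigma$ uniformly subject to having sum $y$. Output $\sigma$ tokens with that address and these values.

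Tokens are nonzero $\beta$-bit strings, and the zero string is a *blank*. Each user splits all its records and pads the list with blanks to a common length $R$.

**Encoder I (privacy up to counts).** For each $j\in\mathcal U_i$, user $i$ forms the record with address $j$ and value $\mathbf x_i(j)\in\mathbb Z_{2NB+1}$. The server adds the token values at each address. The *default* list, used for dropped users, consists of $K$ records with address $0$ and value $0$.

**Encoder II (full privacy).** Set
$$v=\Big\lceil\sqrt{\log N/\log\kappa}\Big\rceil,\qquad h=\lceil N^{1/v}\rceil,\qquad t=2\kappa,\qquad m=tv(h-1)+1,$$
and let $\mathcal G=\{0,\dots,h-1\}^v$. Choose at most $\kappa$ primes in $(tvh,2tvh]$ whose product exceeds $2NB$. Since $tvh\ge4\kappa$, they exist for large $\kappa$ by the prime number theorem.

The public coins include a $(\kappa+1)$-wise independent hash $H:[d]\to[K]\times\mathcal G$ that takes each value with probability at most $2/(Kh^v)$. We call $H(j)$ the *cell* of $j$ and its first component the *block*.

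The following steps are run independently for each chosen prime $p$ and each block $b\in[K]$. Addresses are points of $\mathbb F_p^v$, tagged with $(p,b)$. Let $M=p^v$.

*1) Sketch.* Fix distinct nonzero elements $\omega_1,\dots,\omega_d$ of the smallest extension $\mathbb F$ of $\mathbb F_p$ that has enough of them. Let $\Gamma=\mathbb F^{2\kappa}$ and $\psi(j)=(1,\omega_j,\dots,\omega_j^{2\kappa-1})$. The sketch of a vector $\mathbf x$ is
$$Y_{\mathbf x}(\mathbf a)=\sum_{j:\,H(j)=(b,\mathbf a)}\mathbf x(j)\psi(j),\qquad \mathbf a\in\mathcal G .$$
Each $j\in\mathcal U_i$ with $H(j)=(b,\mathbf a)$ gives user $i$ an entry $(\mathbf a,\mathbf x_i(j)\psi(j))$. The user pads with zero-valued entries, or truncates, to have exactly $\kappa$ entries.

*2) Curves.* For each entry $(\mathbf a,y)$, the user draws a uniform polynomial curve $\xi:\mathbb F_p\to\mathbb F_p^v$ of degree at most $t$ with $\xi(0)=\mathbf a$. It forms the records $(\xi(\ell),\mu_\ell y)$ for $\ell\in[m]$. Here $\mu_1,\dots,\mu_m$ are the Lagrange coefficients satisfying $\sum_\ell\mu_\ell f(\ell)=f(0)$ whenever $\deg f<m$. Note that $m<p$.

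*3) Decoys.* The user adds $\lceil4m^2M/N\rceil$ records with independent uniform addresses and value $0$.

*4) Line masks.* Let $\phi_0,\dots,\phi_{h-1}$ be the Lagrange basis of degree less than $h$ on $\{0,\dots,h-1\}$. For $\rho:\mathbb F_p\to\Gamma$, define $(\Lambda_1\rho)(a)=\sum_z\phi_a(z)\rho(z)$. The $vp^{v-1}$ axis-parallel lines of $\mathbb F_p^v$ are distributed evenly among the committees. For each of its committee's lines, a seat draws a uniform $\rho\in\ker\Lambda_1$. It forms one record at each point of the line, with the value given by $\rho$.

*Decoding.* Put $\phi_{\mathbf a}(\mathbf z)=\prod_{r=1}^v\phi_{a_r}(z_r)$, and define $\Lambda=\Lambda_1^{\otimes v}$ by
$$(\Lambda W)(\mathbf a)=\sum_{\mathbf z}\phi_{\mathbf a}(\mathbf z)W(\mathbf z).$$
The server lets $W(\mathbf z)$ be the sum of the token values at $\mathbf z$ and computes $\Lambda W$.

Decoys and line masks contribute zero to $\Lambda W$. The polynomial $\phi_{\mathbf a'}\circ\xi$ has degree less than $m$, so a curve through $\mathbf a$ contributes
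$$\sum_{\ell=1}^m\mu_\ell\, y\,\phi_{\mathbf a'}(\xi(\ell))=y\,\phi_{\mathbf a'}(\mathbf a)=y\cdot\mathbb 1[\mathbf a'=\mathbf a]\tag{1}$$
at $\mathbf a'\in\mathcal G$. Hence, if no entries were truncated, $\Lambda W$ is the sketch of the sum. Reed–Solomon syndrome decoding recovers the sum modulo $p$ on every cell that contains at most $\kappa$ nonzero coordinates. Chinese remaindering then gives the integer sum.

The default list is the encoding of the zero vector, including its decoys and line masks.

### C. The Garbled Mixing Network

Let $n$ be the power of two with $2NR\le n<4NR$. The network has levels $0,\dots,L$, each with positions $z\in\{0,1\}^{\log n}$. At level $0$ each user owns $R$ positions. The remaining positions, at least half, are unowned and hold blanks.

For each $l\in[L]$, the public coins include a uniform nonzero shift $\delta_l$. Between levels $l-1$ and $l$, every pair $\{z,z\oplus\delta_l\}$ passes through a *switch*. The switch exchanges its two tokens if its secret uniform bit $s$ is $1$. Switches are distributed evenly among the committees.

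Each position at each level consists of $\beta$ one-bit *wires*. Each switch consists of $\beta$ *gates* that share its bit $s$ and its committee. For a wire $w$ below level $L$, let $C(w)$ be the committee of the gate that reads $w$. The wire has the following secrets:

- a mask bit $\lambda_w$;
- subkeys $k_{w,e,u}\in\{0,1\}^\kappa$ for $e\in\{0,1\}$ and $u\in[c]$, where seat $u$ of $C(w)$ knows $k_{w,0,u}$ and $k_{w,1,u}$.

The *label* of a bit $x$ on $w$ is
$$E_w(x)=(e,k_{w,e,1},\dots,k_{w,e,c}),\qquad e=x\oplus\lambda_w ,$$
and $e$ is its *pointer*. At level $L$, $E_w(x)$ is just $x$, padded with zeros.

Let $G=(G_0,G_1)$ be a PRG whose two halves each have the length of two labels. Consider a gate $g$ with inputs $w_0,w_1$, outputs $w_0',w_1'$ and switch bit $s$. Its *table* has four rows,
$$T_g[e_0,e_1]=\big(E_{w_0'}(x_s),\,E_{w_1'}(x_{1\oplus s})\big)\oplus\bigoplus_{u=1}^c\big(G_{e_1}(k_{w_0,e_0,u})\oplus G_{e_0}(k_{w_1,e_1,u})\big),\tag{2}$$
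where $x_0=e_0\oplus\lambda_{w_0}$ and $x_1=e_1\oplus\lambda_{w_1}$. Given one label for each input, the server decrypts one row and obtains one label for each output.

The first term of (2) has degree at most three over $\mathbb F_2$ in the secrets. Indeed, $x_s=x_0+s(x_0+x_1)$, and an output subkey equals $k_{w',0,u}+(x+\lambda_{w'})(k_{w',0,u}+k_{w',1,u})$.

**Offline generation.** Each seat draws its own subkeys and expands them with $G$. Each mask $\lambda_w$ is the XOR of bits drawn by the seats of $C(w)$. Each switch bit is the XOR of bits drawn by the seats of its committee.

The committee of $g$ computes $T_g$ for the server by BGW. The inputs come from its own seats and from the committees that read its outputs. For an unowned level-0 wire, $C(w)$ likewise computes $E_w(0)$ for the server. For an owned level-0 wire, the seats of $C(w)$ send their values to the owner.

### D. Upload and Unmasking

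Dropouts are handled by a variant of the double masking of [2]. Each user deposits encrypted labels for its default list in advance. The server is later allowed to open either the deposit or the upload. In Algorithm 1, $G'$ is a PRG of suitable length.

> **Algorithm 1: MixSecAgg**
>
> *Offline.*
> 1. The committees generate the tables and level-0 labels as in Section V-C.
> 2. User $i$ draws seeds $\zeta_i^0,\zeta_i^1$ and Shamir-shares both in $C_i$ with degree $(c-1)/2$.
> 3. User $i$ sends the server the labels of its default tokens, XORed with $G'(\zeta_i^0)$.
>
> *Upload.*
>
> 4. User $i$ encodes its update and sends the labels of the resulting tokens, XORed with $G'(\zeta_i^1)$.
>
> *Unmasking.*
>
> 5. The surviving seats of $C_i$ send their shares of $\zeta_i^1$ if $i\in\mathcal S$, and of $\zeta_i^0$ otherwise.
> 6. The server opens one set of labels per user, evaluates the network, and decodes.

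### E. Removing the Offline Phase

Suppose $\gamma<1/3$ and there are no dropouts. We now derive all secrets from seeds that are distributed once.

Let $\tau=\lceil c/3\rceil-1$. For a committee $C$, let $\mathcal Q(C)$ be the family of all sets of $c-\tau$ of its seats. Since $3\tau<c$, any three sets in $\mathcal Q(C)$ share a seat. For a user $i$, let $\mathcal Q(i)=\{\{i\}\}$.

The *writer* of a wire is the committee of the gate that outputs it. At level $0$, the writer is the wire's owner, or $C(w)$ if it is unowned. Every secret has two *custodians*:

| Secret | Custodians |
|---|---|
| switch bit | its committee, taken twice |
| mask $\lambda_w$ | the writer of $w$, and $C(w)$ |
| subkey $k_{w,e,u}$ | the writer of $w$, and the user in seat $u$ of $C(w)$ |

A secret with custodians $O,O'$ is the XOR of *pieces* indexed by $(J,J')\in\mathcal Q(O)\times\mathcal Q(O')$. The piece $(J,J')$ is a PRF value under a seed known exactly to the users in $J\cup J'$. The PRF input consists of the iteration number, the name of the secret, and $(J,J')$. During setup, one member of each such set draws its seed and sends it to the others. A user who is a custodian of a secret knows all its pieces.

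Let $C$ be the committee of a gate $g$. Every secret in the first term of (2) has $C$ as a custodian. Expand that term into monomials of at most three pieces. Each monomial is known to some seat of $C$, and we assign it to the first such seat. Each PRG term in (2) is also known to one seat. In this way the seats locally obtain XOR shares of $T_g$. The labels $E_w(0)$ of unowned wires are shared in the same way.

Each seat hides its shares with cancelling pairwise masks, one for every other seat of its committee, again derived by a PRF. The single message of a user consists of its masked shares and the labels of its own tokens.

## VI. Theoretical Analysis

Throughout, the exponents in $\kappa^{O(1)}$ are absolute constants.

**Theorem 1 (Top-$K$ secure aggregation).** *Assume that one-way functions exist, and fix $\gamma,\theta<1/2$. For suitable $c,L=O(\kappa)$, MixSecAgg is a correct, polynomial-time, single-message protocol with a constant number of offline rounds and no trusted party.*

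1. *With Encoder I it is private up to counts, and each user communicates $K\kappa^{O(1)}$ bits.*
2. *With Encoder II it is fully private, and each user communicates $K\kappa^{O(1)}\,2^{7\sqrt{\log N\log\kappa}}$ bits.*

*Proof.* See Appendix A. ∎

**Remark 1.** For every fixed $\eta>0$, the second bound is at most $KN^\eta\kappa^{O(1/\eta)}$. With a subexponentially secure PRG, $\kappa$ may be polylogarithmic in $NBd$. The two bounds then become $K\,\mathrm{polylog}(NBd)$ and $KN^{o(1)}\mathrm{polylog}(Bd)$. Without privacy, a user already needs $\Omega(K)$ bits.

**Remark 2.** The server obtains the exact sum for any selection rule. Training therefore follows the same trajectory as its non-private sparsified counterpart and has the same convergence guarantees.

**Theorem 2 (No interaction).** *Assume that one-way functions exist. Fix $\gamma<1/3$, suppose there are no dropouts, and let $\varepsilon$ be any inverse polynomial in $\kappa$. The protocol of Section V-E has a one-time setup of $\kappa(N/\varepsilon)^{O_\gamma(1)}$ bits per user, with no trusted party. Afterwards, an iteration consists of one message from each user to the server and nothing else. The message length obeys the bounds of Theorem 1, and computation is polynomial.*

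*With probability at least $1-\varepsilon$ over the committees, the correctness and privacy guarantees of Theorem 1 hold jointly for any polynomial number of iterations.*

*Proof.* See Appendix B. ∎

Without an unmasking phase, dropouts cannot be tolerated. A server able to decode both with and without a user's message would learn that user's input.

**Corollary 1 (Anonymous shuffler).** *In the setting of Theorem 2, each user can deliver a string of $\beta$ bits per iteration by sending $\beta\kappa^{O(1)}$ bits. The adversary learns only the multiset of the honest users' strings. In particular, histograms over $[d]$ can be computed with full privacy using $\kappa^{O(1)}$ bits per user.*

*Proof.* Take $R=1$, use the string with a leading $1$ as the token, and apply Lemma 3 and Appendix B. ∎

For the converse, put $N'=\min\{N,\lfloor d/K\rfloor\}$ and
$$H^*=N'K\log\big(2B\lfloor d/(N'K)\rfloor\big)\ \ge\ \min\{NK,d/2\}.$$

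**Theorem 3 (Converse).** *Consider a single-message protocol with error probability at most $1/4$, run with no colluders and no dropouts. Allow it arbitrary correlated randomness and unlimited offline and unmasking communication. Suppose some user's upload has length $b$.*

1. *If profiles with equal sums and counts give server views within distance $1/(4N)$, then $b\ge H^*-1$.*
2. *If the protocol and its setup run in polynomial time, it is private up to counts, and $b\le H^*-2$, then one-way functions exist.*

*Proof.* See Appendix C. ∎

## VII. Conclusion

With a single message per user, statistical privacy forces each upload to be as long as the whole aggregate. A pseudorandom generator suffices to bring all communication down to nearly the length of one sparse update, even when a constant fraction of the users collude with the server.

Several questions remain open. Can the counts be hidden at overhead $\kappa^{O(1)}$? Can Theorem 2 reach $\gamma<1/2$ with negligible failure probability? Security against malicious or adaptive adversaries, and concrete efficiency, also remain to be addressed.

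## References

[1] B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," AISTATS, 2017.

[2] K. Bonawitz et al., "Practical secure aggregation for privacy-preserving machine learning," ACM CCS, 2017.

[3] J. Bell, K. Bonawitz, A. Gascón, T. Lepoint, and M. Raykova, "Secure single-server aggregation with (poly)logarithmic overhead," ACM CCS, 2020.

[4] A. F. Aji and K. Heafield, "Sparse communication for distributed gradient descent," EMNLP, 2017.

[5] I. Ergün, H. U. Sami, and B. Güler, "Sparsified secure aggregation for privacy-preserving federated learning," arXiv:2112.12872.

[6] H. U. Sami and B. Güler, "Secure gradient aggregation with sparsification for resource-limited federated learning," IEEE Trans. Commun., vol. 72, no. 11, 2024.

[7] H. Tang, J. Zhu, and X. Tang, "Secure aggregation with top-K sparsification in decentralized federated learning," arXiv:2606.10780.

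[8] W.-N. Chen, A. Özgür, G. Cormode, and A. Bharadwaj, "The communication cost of security and privacy in federated frequency estimation," arXiv:2211.10041.

[9] H. Asi, V. Feldman, H. Keller, G. N. Rothblum, and K. Talwar, "PREAMBLE: Private and efficient aggregation via block sparse vectors," arXiv:2503.11897.

[10] S. Xu, Y. Zheng, and Z. Hua, "Harnessing sparsification in federated learning: A secure, efficient, and differentially private realization," arXiv:2511.07123.

[11] E. Boyle, N. Gilboa, Y. Ishai, and V. Kolobov, "Programmable distributed point functions," CRYPTO, 2022.

[12] M. Movahedi, J. Saia, and M. Zamani, "Secure multi-party shuffling," IACR ePrint 2015/664.

[13] C. Peikert and S. Shiehian, "Privately constraining and programming PRFs, the LWE way," PKC, 2018.

[14] A. Beimel, A. Gabizon, Y. Ishai, E. Kushilevitz, S. Meldgaard, and A. Paskin-Cherniavsky, "Non-interactive secure multiparty computation," CRYPTO, 2014.

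[15] D. Chaum, "The dining cryptographers problem," J. Cryptology, 1988.

[16] E. Shi and K. Wu, "Non-interactive anonymous router," EUROCRYPT, 2021.

[17] R. Fernando et al., "Non-interactive anonymous router with quasi-linear router computation," TCC, 2023.

[18] P. Bunn, E. Kushilevitz, and R. Ostrovsky, "Anonymous permutation routing," TCC, 2023.

[19] D. Beaver, S. Micali, and P. Rogaway, "The round complexity of secure protocols," STOC, 1990.

[20] V. T. Hoang, B. Morris, and P. Rogaway, "An enciphering scheme based on a card shuffle," CRYPTO, 2012.

[21] R. Cramer, I. Damgård, and Y. Ishai, "Share conversion, pseudorandom secret-sharing and applications to secure computation," TCC, 2005.

[22] Y. Ishai, E. Kushilevitz, R. Ostrovsky, and A. Sahai, "Cryptography from anonymity," FOCS, 2006.

[23] D. Beaver and J. Feigenbaum, "Hiding instances in multioracle queries," STACS, 1990.

[24] Y. Ishai, M. Kelkar, D. Lee, and Y. Ma, "Information-theoretic single-server PIR in the shuffle model," ITC, 2024.

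[25] J. Håstad, R. Impagliazzo, L. Levin, and M. Luby, "A pseudorandom generator from any one-way function," SIAM J. Comput., 1999.

[26] O. Goldreich, S. Goldwasser, and S. Micali, "How to construct random functions," J. ACM, 1986.

[27] M. Ben-Or, S. Goldwasser, and A. Wigderson, "Completeness theorems for non-cryptographic fault-tolerant distributed computation," STOC, 1988.

[28] O. Goldreich, "A note on computational indistinguishability," Inf. Process. Lett., 1990.

## Appendix

### A. Proof of Theorem 1

#### 1) Good public coins

By Hoeffding's inequality, the probability that some committee has at least $c/2$ seats in $\mathcal A$, or at least $c/2$ seats in $\mathcal D$, is at most
$$2N\exp\big(-2c(1/2-\max\{\gamma,\theta\})^2\big).$$
This is at most $2^{-\kappa}$ for a suitable odd $c=O(\kappa)$.

For Encoder II, we also require that each $\mathcal U_i$ has at most $\kappa$ coordinates in each block, and that $\bigcup_i\mathcal U_i$ has at most $\kappa$ coordinates in each cell. By $(\kappa+1)$-wise independence, this fails for a given profile with probability at most
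$$NK\binom{K}{\kappa+1}\Big(\frac2K\Big)^{\kappa+1}+Kh^v\binom{NK}{\kappa+1}\Big(\frac2{KN}\Big)^{\kappa+1}\le(NK+Kh^v)\frac{2^{\kappa+1}}{(\kappa+1)!},$$
which is negligible.

Fix committees and a hash that meet these requirements for both profiles being compared. The shifts $\delta_l$ remain random. Correctness now follows. Each committee returns at least $(c+1)/2$ shares, (2) evaluates the network, and the decoders of Section V-B succeed.

#### 2) The network is a shuffler

Call a secret *exposed* if it is a subkey of an adversarial seat, or belongs to a level-0 wire owned by an adversarial user. Fix the tokens of all users, and let $x_w$ be the bit carried by wire $w$. The *reference view* consists of:

- the public coins, the exposed secrets, and the adversarial tokens;
- all tables;
- the label $E_w(x_w)$ of every level-0 wire.

In Lemmas 1 and 3, the exposed secrets have arbitrary fixed values, all other secrets are independent and uniform, and every committee has an honest seat.

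**Lemma 1.** *The reference view is indistinguishable from the output of an efficient simulator that is given only the public coins, the exposed secrets, the adversarial tokens and their paths, and the list of tokens at level $L$.*

*Proof.* Condition on the shifts and switch bits. Call a wire *open* if it carries a bit of an adversarial user's token, and *closed* otherwise. On a closed wire below level $L$, the pointer $x_w\oplus\lambda_w$ is *active* and its complement $\bar e_w$ is *inactive*.

Process the closed wires below level $L$ in increasing order of level. For each such $w$, consider the gate that reads it. Replace by uniform strings the two rows in which $w$ has its inactive pointer. We claim that each step is indistinguishable.

Choose an honest seat $u$ of $C(w)$ and let $k^*=k_{w,\bar e_w,u}$. This subkey is not exposed, and it does not occur in the level-0 labels of the view. If $w$ is above level $0$, it copies exactly one input $\tilde w$ of the gate that writes it, and $\tilde w$ is closed as well. The subkey $k^*$ belongs to the label $E_w(1\oplus x_w)$. That label is encrypted only in rows where $\tilde w$ has its inactive pointer, and these rows have already been replaced.

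So $k^*$ enters the current view only through $G_0(k^*)$ and $G_1(k^*)$. Each of these masks one of the two rows now being replaced, unless that row is already uniform. The claim follows from the security of $G$.

In the final hybrid, a row survives only if all its closed inputs have their active pointers. For a closed output, such a row contains only the label $E_w(x_w)$. The mask of a closed wire therefore enters the view only through its active pointer. These pointers are independent and uniform.

The simulator draws all unexposed subkeys, the unexposed masks of open wires, and an active pointer for each closed wire below level $L$. It now knows both labels of every open wire. It also knows $E_w(x_w)$ for every closed wire, using the given list at level $L$. It fills in the surviving rows as follows.

- If both inputs of a gate are closed, the single surviving row encrypts the known labels of the two outputs. The switch bit is not needed.
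- If some input is open, the switch bit is determined by the adversarial paths. Each surviving row can then be computed from (2).

All other rows are uniform. This reproduces the final hybrid exactly. ∎

**Lemma 2.** *Consider jointly the shifts, the adversarial paths, and the final positions of the honest users' tokens. Their distribution is within $n^{3/2}(3/4)^{L/2}$ of the one in which these final positions are uniform and distinct among the positions not occupied by adversarial tokens.*

*Proof.* We adapt the argument of [20]. Order the honest users' tokens and consider one of them. Call the adversarial tokens and the earlier honest tokens *tracked*. There are at most $n/2$ tracked tokens.

Let $F_l$ be the set of positions at level $l$ that hold no tracked token. Its size $f\ge n/2$ does not depend on $l$. Let $\pi_l$ be the law of our token's position at level $l$, given the shifts and the tracked paths up to that level. Put
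$$\Phi_l=\sum_{z\in F_l}\big(\pi_l(z)-1/f\big)^2,\qquad\text{so that }\Phi_0\le1.$$

The next shift and the next moves of the tracked tokens depend only on fresh coins. They reveal exactly the bits of the switches that touch a tracked token. Hence $\pi_{l+1}$ is obtained from $\pi_l$ by averaging on each switch with both ends in $F_l$, and by relocating the remaining values.

Averaging on a pair $\{z,z'\}$ lowers $\Phi_l$ by $(\pi_l(z)-\pi_l(z'))^2/2$. Each pair forms a switch with probability $1/(n-1)$. The conditional expected decrease is therefore
$$\frac1{4(n-1)}\sum_{z,z'\in F_l}\big(\pi_l(z)-\pi_l(z')\big)^2=\frac{f}{2(n-1)}\,\Phi_l\ge\frac{\Phi_l}4 .$$
Thus $\mathbb E\Phi_L\le(3/4)^L$. By Cauchy–Schwarz, the expected distance of $\pi_L$ from the uniform law on $F_L$ is at most $\sqrt n\,(3/4)^{L/2}$.

By convexity, the bound still holds if we condition only on the final positions of the earlier honest tokens instead of their whole paths. Summing over the honest tokens proves the lemma. ∎

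Choose $L=O(\kappa)$ so that this bound is at most $2^{-\kappa}$.

**Lemma 3.** *The reference view is indistinguishable from the output of an efficient simulator that is given only the committees, the hash, the exposed secrets, the adversarial tokens, and the multiset of the honest users' tokens.*

*Proof.* Draw shifts and switch bits to obtain the adversarial paths. Place the honest multiset at uniform free positions of level $L$, and fill the remaining positions with blanks. Then run the simulator of Lemma 1. Lemma 2 bounds the additional error. ∎

#### 3) The multiset reveals only the permitted output

We use the following standard bound. If a distribution has density $f$ with respect to a distribution $U$, then its distance from $U$ is at most $\frac12\sqrt{\mathbb E_Uf^2-1}$.

**Lemma 4 (Split and mix, after [22]).** *Suppose two lists of $r$ records have, at every address, the same number of records and the same sum of values. After splitting, their token multisets are within distance $r\,2^{1-\kappa}$.*

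*Proof.* First take two records at one address, with values $y$ and $y'$. Arrange their $2\sigma$ shares in a random order $z_1,\dots,z_{2\sigma}$. Let $U$ be uniform on sequences with sum $y+y'$. The density with respect to $U$ is
$$f(z)=|\Gamma|\,\Pr_I\Big[\sum_{i\in I}z_i=y\Big],$$
where $I$ is a uniform $\sigma$-subset of $[2\sigma]$.

Let $I'$ be an independent copy of $I$. If $I'$ is neither $I$ nor its complement, the two sets cut $[2\sigma]$ into four nonempty parts. The sums over $I$ and over $I'$ are then independent and uniform under $U$, so the pair contributes $1$ to $\mathbb E_Uf^2$. Any other pair contributes at most $|\Gamma|$. Hence
$$\mathbb E_Uf^2-1\le 2|\Gamma|\Big/\binom{2\sigma}{\sigma}\le2|\Gamma|\,2^{-\sigma}\le4^{-\kappa}.$$
So replacing $(y,y')$ by $(y+y',0)$ changes the multiset by at most $2^{-\kappa}$ in distance. At most $r$ such steps move the whole sum at each address into a single record. Both lists reach the same form. ∎

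For Encoder I, the number and the sum of the honest records at each address are determined by $\mathcal S$ and by the counts and sum over $\mathcal S\setminus\mathcal A$. Lemma 4 therefore shows that the honest multiset depends only on these quantities, up to negligible distance.

Encoder II needs one more lemma.

**Lemma 5.** *Let $q_1,\dots,q_m$ be random points of a set of size $M$, any $t$ of which are independent and uniform. Add $n_0\ge2m^2M$ further independent uniform points. The resulting multiset is within distance $M^{-t/2}$ of a multiset of $n_0+m$ independent uniform points.*

*Proof.* Put $n_1=n_0+m$ and arrange the points in a random order. Let $f$ be the density of $(q_1,\dots,q_m)$ with respect to the uniform law. The sequence has density $\bar f(z)=\mathbb E_I f(z_I)$, where $I$ is a uniform $m$-tuple of distinct indices in $[n_1]$.

Suppose two tuples $I,I'$ share exactly $r$ indices. Integrating out the other coordinates gives
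$$\mathbb E_z\big[f(z_I)f(z_{I'})\big]=\mathbb E[f_1f_2],$$
where $f_1$ and $f_2$ are $r$-point marginal densities of $f$. For $r\le t$, both are identically $1$. For $r>t$, every outcome has probability at most $M^{-t}$. Then $f_1\le M^{r-t}$, and so $\mathbb E[f_1f_2]\le M^{r-t}$.

Independent tuples share at least $r$ indices with probability at most $\binom mr(m/n_1)^r\le(m^2/n_1)^r$. Therefore
$$\mathbb E\bar f^2-1\le M^{-t}\sum_{r>t}\Big(\frac{m^2M}{n_1}\Big)^r\le M^{-t}. \qquad ∎$$

Fix a prime $p$ and a block $b$, and consider the records of all honest users. For users outside $\mathcal S$, these are the default records.

*Sums.* We first show that $\ker\Lambda$ is the sum of the line-mask spaces. It suffices to treat scalar values, since $\Gamma$ is a vector space over $\mathbb F_p$. Write $\mathbb F_p^{\,p}=\ker\Lambda_1\oplus Z$ and expand the $v$-th tensor power. The map $\Lambda$ is injective on $Z^{\otimes v}$. Every other summand has a factor $\ker\Lambda_1$, so it is spanned by line masks and is annihilated by $\Lambda$. This proves the assertion.

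Every line receives an independent uniform mask from at least one honest seat. The honest masks thus add up to a uniform element of $\ker\Lambda$, independent of the curves and decoys.

Let $Y$ be the sketch of $\sum_{i\in\mathcal S\setminus\mathcal A}\mathbf x_i$. By (1), the vector of per-address sums of honest records is uniform on $\Lambda^{-1}(Y)$, even conditioned on all their addresses.

*Numbers of records.* The addresses of line-mask records do not depend on the inputs. Every honest user draws exactly $\kappa$ curves, and any $t$ of the points $\xi(1),\dots,\xi(m)$ on a curve are independent and uniform. There are at least $N/2$ honest users, so they contribute at least $2m^2M$ decoys.

By Lemma 5, we may replace the curves, one at a time, by $m$ uniform points each. Every replacement costs at most $M^{-t/2}\le2^{-\kappa}$. The per-address numbers of records are therefore negligibly far from a law that does not depend on the inputs.

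Combining the two parts over all $p$ and $b$, the joint law of the per-address numbers and sums depends only on $\sum_{i\in\mathcal S\setminus\mathcal A}\mathbf x_i$, up to negligible distance. By Lemma 4, the same is true of the honest token multiset.

#### 4) Reduction to the reference view

For each honest user, one of the seeds $\zeta_i^0,\zeta_i^1$ is never opened. The adversary holds at most $(c-1)/2$ of its shares, which are independent of it. By the security of $G'$, the corresponding ciphertext may be replaced by a uniform string. This also covers late uploads.

The opened ciphertexts and their seeds can be generated from the level-0 labels of the reference view. Here the tokens are the real ones for $i\in\mathcal S$ and the default ones otherwise.

Every mask and switch bit includes a bit drawn by an honest seat. So the bits drawn by adversarial seats are uniform and independent of these secrets. For a level-0 wire owned by an adversarial user, the adversary sees all the contributed bits. They are uniform subject to their XOR, which is exposed. Finally, the BGW executions can be simulated from the adversarial inputs and the outputs, namely the tables and the labels of unowned wires.

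The real view can thus be simulated from the reference view and the adversarial users' own inputs and coins. Lemma 3 and part 3 now give both privacy claims.

#### 5) Communication

Each committee is assigned at most $2RL$ switches, each with $\beta$ gates. It evaluates these gates and provides the secrets of the wires they read. This costs each seat $\kappa^{O(1)}$ bits per gate, in constantly many rounds because (2) has constant degree. Each user holds $c$ seats. Including its own labels and seed shares, a user communicates $R\beta\kappa^{O(1)}$ bits.

Encoder I has $R=O(K\kappa)$ and $\beta=O(\kappa)$.

For Encoder II, $\sigma$ and $\beta$ are $O(\kappa^2)$. For each of the at most $\kappa K$ pairs $(p,b)$, a user forms at most
$$\kappa m+\lceil4m^2M/N\rceil+c\,(vM/N+p)$$
records. Since $h\le2N^{1/v}$, we have $m<p\le8\kappa vN^{1/v}$ and $M/N\le(8\kappa v)^v$. Also $8\kappa v\le\kappa^5$. By the choice of $v$,
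$$R\le K\kappa^{O(1)}N^{2/v}\kappa^{5v}\le K\kappa^{O(1)}\,2^{7\sqrt{\log N\log\kappa}}.$$
All sizes are polynomial in $\kappa$, and so is the running time. ∎

### B. Proof of Theorem 2

Choose $c=O_\gamma(\log(N/\varepsilon))$ so that $N\exp(-2c(1/3-\gamma)^2)\le\varepsilon$. With probability at least $1-\varepsilon$, every committee has at most $\tau$ adversarial seats. Fix such committees. Each family $\mathcal Q(C)$ then contains a set consisting of honest seats.

Replace the PRF under each seed held only by honest users with a random function. This change is indistinguishable. Condition on all the remaining seeds.

A secret has an adversarial user as a custodian exactly when it is exposed. Any other secret has a piece $(J,J')$ with both $J$ and $J'$ honest. The unexposed secrets of all iterations are therefore independent and uniform. The exposed secrets have fixed values, as Lemma 3 allows.

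Consider one table, or the label of one unowned wire. The pairwise masks between honest seats are uniform and are used only once. So the masked shares of the honest seats are uniform subject to their XOR. That XOR is determined by the table or label and by the adversarial seats' masked shares, which the adversary can compute itself.

Each iteration can hence be simulated from its reference view. Lemma 3 and part 3 of Appendix A give privacy for one iteration. A hybrid argument extends this to polynomially many iterations. The hash and the shifts may be reused, because the negligible errors from part 1 of Appendix A and from Lemma 2 add up over the iterations. Correctness follows as before.

There are $O(N^24^c)$ seeds, each held by at most $2c$ users. Each secret has at most $4^c$ pieces, so each table bit expands into $2^{O(c)}$ monomials. This gives the bounds on setup and computation. A user sends $R\beta$ labels and $O(cRL\beta)$ shares, each of $O(c\kappa)$ bits. The bounds on $R$ from Appendix A complete the proof. ∎

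### C. Proof of Theorem 3

Say the upload of user $1$ has length $b$. For a profile $x=(x_1,\dots,x_N)$, where $x_i=(\mathcal U_i,\mathbf x_i)$, let $V(x)$ be the server's view with this upload removed. The view includes the server's coins. The law of $V(x)$ does not depend on $x_1$.

Let $\eta$ be the privacy error, and suppose $x$ and $x'$ differ only at some $i\ne1$. We pass from $x$ to $x'$ in three steps.

1. Give user $1$ the input $x_i'$. This leaves $V$ unchanged.
2. Exchange the inputs of users $1$ and $i$. This preserves the sum and the counts, so it changes $V$ by at most $\eta$.
3. Restore $x_1$. This again leaves $V$ unchanged.

Consequently $V(x)$ and $V(x')$ are within $N\eta$ for any two profiles. In the computational case, the same hybrid argument shows that they are indistinguishable.

Now choose $N'K$ disjoint sets of $\lfloor d/(N'K)\rfloor$ coordinates, and give $K$ of them to each of $N'$ users. In each of its sets, a user selects a uniform coordinate and a uniform nonzero value in $\{-B,\dots,B\}$. All other users hold zero vectors. For this random profile $X$, the sum $\Sigma(X)$ is uniform on a set of size $2^{H^*}$.

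Let $X'$ be an independent copy of $X$, and compare
$$P=\big(V(X),\Sigma(X)\big)\qquad\text{and}\qquad P'=\big(V(X'),\Sigma(X)\big).$$
Consider the event that some $b$-bit string, inserted as the missing upload, makes the decoder output the second component. By correctness, it has probability at least $3/4$ under $P$. By independence, it has probability at most $2^{b-H^*}$ under $P'$.

In case 1, $P$ and $P'$ are within $N\eta\le1/4$. Hence $2^{b-H^*}\ge1/2$, that is, $b\ge H^*-1$.

In case 2, $P$ and $P'$ are efficiently samplable and indistinguishable, and their distance is at least $1/2$. Goldreich [28] proved that the existence of two efficiently samplable, computationally indistinguishable ensembles at noticeable statistical distance implies a pseudorandom generator. Hence one-way functions exist. ∎
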